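\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{main}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\EE}{\mathbb{E}}
\DeclareMathOperator{\GR}{GR}
\DeclareMathOperator{\SR}{SR}
\DeclareMathOperator{\PR}{PR}
\DeclareMathOperator{\ND}{N}
\DeclareMathOperator{\MM}{M}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\subrank}{Q}
\DeclareMathOperator{\bsubrank}{\underline{Q}}

\title{Explicit Complex Tensors with Maximal Geometric Rank\\ and Polynomially Smaller Border Subrank}
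\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For tensors of order three, the standard upper bounds on subrank (slice rank, geometric rank, $G$-stable rank) agree up to a constant factor. Generic tensors have much smaller subrank than these bounds suggest, but this is proved by counting parameters, which produces no example.
We construct, in deterministic polynomial time, $n\times n\times n$ integer tensors that over $\CC$ have geometric rank and slice rank $n$, and border subrank $O(n^{1-\delta})$, where $\delta>0$ is a small absolute constant.
The same holds in every fixed higher order, and we also obtain explicit tensors for which subrank fails to be additive by a polynomial factor.
The upper bound comes from a mixing property, which prevents a tensor from vanishing on a product of three large subspaces.
Our tensors are sums of matrix multiplication tensors twisted by the phases $e^{2\pi i\,abc/p}$ for many primes $p$. A sum-product argument shows that the twists for two distinct primes of comparable size stay nearly orthogonal under all local unitary transformations.
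\end{abstract}

\section{Introduction}

The subrank of a tensor is the size of the largest diagonal tensor that can be extracted from it. Upper bounds on subrank lie behind the solution of the cap set problem and behind the barriers for fast matrix multiplication. Kopparty, Moshkovitz and Zuiddam~\cite{KMZ23} introduced geometric rank as a source of such bounds, and showed that it equals the border subrank for matrix multiplication tensors. They asked how (border) subrank and geometric rank are related in general.

It has since turned out that geometric rank never improves on slice rank by more than a factor of two for complex tensors of order three~\cite{CM22}. At the same time, almost all $n\times n\times n$ tensors have border subrank $\Theta(\sqrt n)$ and geometric rank $n$~\cite{DMZ24,BCDR25}. So the standard methods are far from the truth on almost every tensor, and we are not aware of any explicit family on which they were known to be off by more than a constant factor. This paper gives one. It contains:
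\begin{itemize}
\item a criterion, based on a mixing property, for a complex tensor to have small border subrank;
\item a proof that matrix multiplication tensors twisted by distinct primes of comparable size are nearly orthogonal, whichever orthonormal bases are used;
\item a polynomial-time construction of mixing tensors from these twists;
\item and, as a result, explicit integer tensors whose border subrank over $\CC$ is polynomially smaller than their geometric rank.
\end{itemize}
Throughout, ranks are taken over $\CC$. A family of tensors is \emph{explicit} if a deterministic algorithm prints its $n$th member in time polynomial in $n$.

\subsection{Null dimension and mixing}

We identify $T\in\CC^{n\times n\times n}$ with the trilinear form $T(x,y,z)=\sum_{i,j,k}T_{i,j,k}\,x_iy_jz_k$. The \emph{null dimension} of $T$ is
\[
\ND(T)=\max\{r \mid T \text{ vanishes on } U\times V\times W \text{ for some $r$-dimensional subspaces } U,V,W\subseteq\CC^n\}.
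\]
Slice rank concerns such triples of subspaces when their codimensions are small. Our interest is in the opposite range, where $r=o(n)$.

\begin{example}
Let $I_n$ be the diagonal tensor $\sum_i x_iy_iz_i$. It vanishes on any three coordinate subspaces whose supports have no common element, so $\ND(I_n)\ge\lfloor 2n/3\rfloor$. In contrast, the tensors with $\ND(T)\geq r$ form a variety of codimension at least $r^3-3r(n-r)$. Hence a generic tensor has $\ND(T)\le\sqrt{3n}$.
\end{example}

To bound $\ND(T)$ for a particular tensor we use an analytic property. For matrices $X,Y,Z$ let
\[
(X,Y,Z)\cdot T=\Bigl(\sum_{a,b,c}X_{ia}Y_{jb}Z_{kc}T_{a,b,c}\Bigr)_{i,j,k}.
\]
We write $\langle S,T\rangle=\sum_{i,j,k}\overline{S_{i,j,k}}\,T_{i,j,k}$ and $\|T\|^2=\langle T,T\rangle$. A \emph{contraction} is a matrix of operator norm at most $1$.

\begin{definition}
A tensor $T\in\CC^{n\times n\times n}$ is \emph{$\eps$-mixing} if for all $n\times n$ contractions $X,Y,Z$,
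\[
\Bigl|\,\langle T,(X,Y,Z)\cdot T\rangle-\frac{\Tr X}{n}\cdot\frac{\Tr Y}{n}\cdot\frac{\Tr Z}{n}\,\Bigr|\le\eps .
\]
\end{definition}

Applied to orthogonal projections, this says that every product of three subspaces receives its fair share of the squared norm of $T$, up to an error $\eps$. It resembles the expander mixing lemma, with subspaces in the role of sets.

\subsection{Overview: upper bounds on subrank}

\paragraph{Subrank and border subrank.}
Following Strassen~\cite{Str87}, the subrank $\subrank(T)$ is the largest $s$ such that $I_s=(A,B,C)\cdot T$ for some $s\times n$ matrices $A,B,C$. The border subrank $\bsubrank(T)$ is the largest $s$ such that $I_s$ is a limit of tensors of this form.

\paragraph{Slice rank and its relatives.}
The slice rank $\SR(T)$ of Tao~\cite{Tao16} is the least sum of codimensions of subspaces $U,V,W$ such that $T$ vanishes on $U\times V\times W$. Tao proved that $\SR(I_s)=s$. The geometric rank $\GR(T)$ is the codimension of the variety $\{(x,y)\mid T(x,y,\cdot)=0\}$. By~\cite{KMZ23},
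\begin{equation}\label{eq:chain}
\subrank(T)\le\bsubrank(T)\le\GR(T)\le\SR(T)\le n.
\end{equation}
Cohen and Moshkovitz~\cite{CM22} proved that $\GR(T)\ge\frac12\SR(T)$. Derksen's $G$-stable rank, another upper bound on border subrank, is at least $\frac23\SR(T)$~\cite{Der22}. Chang, Gesmundo and Zuiddam~\cite{CGZ26} compare these methods on structure tensors of algebras. For a tensor of order three and slice rank $n$, none of them gives a bound below $n/2$.

\paragraph{Generic tensors.}
Derksen, Makam and Zuiddam~\cite{DMZ24} proved that the generic subrank is $\Theta(\sqrt n)$, and deduced that subrank is not additive under direct sums. Biaggi, Chang, Draisma and Rupniewski~\cite{BCDR25} proved that the generic border subrank is also $\Theta(\sqrt n)$. This is the largest possible gap, since Chen and Ye~\cite{CY25} showed that in order three the geometric rank is at most quadratic in the subrank. Both generic upper bounds count parameters. They apply to tensors with random or algebraically independent entries, but do not yield a deterministic polynomial-time construction.

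\subsection{Connections to pseudorandomness}

If $\ND(T)<r$, then for any $r$-dimensional subspaces $U$ and $V$, the vectors $T(u,v,\cdot)$ with $u\in U$ and $v\in V$ span a subspace of codimension less than $r$. So a tensor of small null dimension is a linear-algebraic analogue of a two-source disperser. Related objects include dimension expanders~\cite{LZ08}, the two-source rank condensers of Forbes and Guruswami~\cite{FG15}, and multilinear maps without large isotropic subspaces~\cite{CY25b}. A two-source rank condenser guarantees that the span above is large. We need it to be almost the whole space.

A tensor of norm one is also a pure state of three quantum systems. It is mixing if local observables of the three systems are almost uncorrelated. Estimates of this kind for \emph{random} states appear in the work of Bri\"et and Vidick~\cite{BV13} on multiplayer XOR games.

\subsection{Our results}

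\paragraph{Border subrank versus geometric rank.}
Our main result is the following (see Theorem~\ref{thm:pair}).

\begin{main}\label{main:gap}
There are an absolute constant $\delta>0$ and an explicit family of tensors $T_n\in\ZZ^{n\times n\times n}$, with entries of absolute value $O(n^3)$, such that over $\CC$
\[
\GR(T_n)=\SR(T_n)=n\qquad\text{and}\qquad\subrank(T_n)\le\bsubrank(T_n)=O(n^{1-\delta}).
\]
\end{main}

The constant $\delta$ is effective but small, and we have not computed it. In particular, we do not reach the optimal exponent $1/2$. The proof is analytic and gives nothing in a fixed positive characteristic.

The construction also gives an explicit counterpart of the non-additivity theorem of~\cite{DMZ24}, with a smaller gap.

\begin{main}\label{main:add}
There are explicit families $S_n,T_n\in\ZZ^{n\times n\times n}$ such that over $\CC$
\[
\bsubrank(S_n)+\bsubrank(T_n)=O(n^{1-\delta})\qquad\text{and}\qquad\subrank(S_n\oplus T_n)\ge n.
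\]
\end{main}

\paragraph{Mixing tensors.}
We show in Section~\ref{sec:null} that $\bsubrank(T)\le 6\ND(T)+3$, and that $\ND(T)=O(\eps^{1/3}n)$ when $T$ is $\eps$-mixing. The main work is then to construct mixing tensors.

\begin{main}\label{main:mix}
There is an absolute constant $\eta>0$ such that for every sufficiently large perfect square $n$ there is an $n^{-\eta}$-mixing tensor in $\RR^{n\times n\times n}$ whose entries can be computed to $b$ bits deterministically in time polynomial in $n$ and $b$.
\end{main}

\paragraph{Twisted matrix multiplication.}
Write $[m]=\{0,\dots,m-1\}$ and $e(\theta)=e^{2\pi i\theta}$. For a weight function $w\colon[m]^3\to\CC$, let $\MM(w)$ be the $m^2\times m^2\times m^2$ tensor
\[
\MM(w)=m^{-3/2}\sum_{a,b,c\in[m]}w(a,b,c)\,x_{ab}\,y_{bc}\,z_{ca}.
\]
Constant weights give the matrix multiplication tensor. For a prime $p$, let $M_p^{\pm}$ be the tensor $\MM(w)$ with $w(a,b,c)=e(\pm abc/p)$. It has norm one.

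\begin{main}\label{main:orth}
There is an absolute constant $\kappa>0$ such that the following holds for all sufficiently large $m$. For any distinct primes $p,q\in[m,2m]$, any $m^2\times m^2$ contractions $X,Y,Z$, and any choice of the two signs,
\[
\bigl|\langle M_p^{\pm},(X,Y,Z)\cdot M_q^{\pm}\rangle\bigr|\le m^{-\kappa}.
\]
\end{main}

Informally, a large inner product would force an approximate isomorphism between the fields $\FF_p$ and $\FF_q$, and this is ruled out by a sum-product argument.

To pass from Theorem~\ref{main:orth} to Theorem~\ref{main:mix}, we add up polynomially many twisted tensors, each with its own prime and its own change of bases. When we expand $\langle T,(X,Y,Z)\cdot T\rangle$, the terms involving two different primes are negligible. The remaining terms form an average, and the changes of bases are chosen to bring this average close to the product of the normalized traces.

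\subsection{Higher-order tensors}

Subrank, border subrank and geometric rank are defined in the same way for tensors of any order $d\ge 3$. The inequalities~\eqref{eq:chain} then hold with the partition rank $\PR$ in place of slice rank~\cite{KMZ23}.

\begin{main}\label{main:order}
For every fixed $d\ge3$ there is an explicit family of integer tensors $T_n^{(d)}$ of order $d$ and format $n\times\dots\times n$ such that over $\CC$
\[
\GR(T^{(d)}_n)=\PR(T^{(d)}_n)=n\qquad\text{and}\qquad\bsubrank(T^{(d)}_n)=O(n^{1-\delta}).
\]
\end{main}

\subsection*{Organization of this paper}

Section~\ref{sec:null} relates border subrank, null dimension and mixing. Section~\ref{sec:sum} proves an exponential sum estimate over $\FF_p\times\FF_q$, from which Section~\ref{sec:twist} derives Theorem~\ref{main:orth}. Section~\ref{sec:mix} constructs the mixing tensors of Theorem~\ref{main:mix}. Section~\ref{sec:gap} proves Theorems~\ref{main:gap}, \ref{main:add} and~\ref{main:order}, and Section~\ref{sec:open} lists open problems.

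\section{Null dimension bounds border subrank}\label{sec:null}

A tensor of subrank $s$ vanishes on a product of subspaces of dimension $\lfloor 2s/3\rfloor$, because $I_s$ does. For border subrank an argument is needed, since the error terms of a degeneration need not vanish there. We use the singular value decomposition. The Cartan--Iwahori--Matsumoto decomposition plays a similar role in~\cite{BCDR25}.

\begin{theorem}\label{thm:null}
For every $T\in\CC^{n\times n\times n}$ we have $\bsubrank(T)\le 6\ND(T)+3$.
\end{theorem}

\begin{proof}
Let $s=\bsubrank(T)$, $r=\lceil s/3\rceil$ and $h=\lfloor r/2\rfloor$. Then $s\le 3r\le 6h+3$, so it suffices to prove $\ND(T)\ge h$. We may assume $h\geq 1$.

There is a sequence of triples $(A,B,C)$ of $n\times s$ matrices along which the form
\[
S(x,y,z)=T(Ax,By,Cz)
\]
tends to $I_s$. Let $\sigma_1(A)\ge\dots\ge\sigma_s(A)$ be the singular values of $A$, and similarly for $B$ and $C$. Put $\sigma=\sigma_r(A)\sigma_r(B)\sigma_r(C)$.

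We first bound $\sigma$ from below. Since $3(r-1)<s=\SR(I_s)$, the tensor $I_s$ does not vanish on any product of three subspaces of codimension $r-1$. By compactness of the Grassmannian, there is $\lambda>0$, depending only on $s$, such that every such product contains a triple of unit vectors with $|I_s(x,y,z)|\ge\lambda$. Apply this to the subspaces spanned by the right singular vectors of $A$, $B$ and $C$ with indices $r,\dots,s$. Far enough along the sequence we get
\begin{equation}\label{eq:sigma}
\lambda/2\le|T(Ax,By,Cz)|\le\sigma\|T\|.
\end{equation}

Next we find coordinate subspaces on which $A$, $B$ and $C$ expand. Let $E$ be the $r\times s$ matrix whose rows are the adjoints of the first $r$ right singular vectors of $A$. Its rows are orthonormal, and $\|Ax\|\ge\sigma_r(A)\|Ex\|$ for all $x$. By the Cauchy--Binet formula, the squared absolute values of the $r\times r$ minors of $E$ sum to $1$. So some set $J_1$ of $r$ columns gives a minor of absolute value at least $2^{-s}$. The corresponding submatrix is a contraction, and hence its least singular value is at least $2^{-s}$. Thus
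\[
\|Ax\|\ge2^{-s}\sigma_r(A)\|x\|\qquad\text{for all $x$ supported on $J_1$.}
\]
Choose sets $J_2$ and $J_3$ in the same way for $B$ and $C$.

Since $2h\le r$, there are subsets $J_i'\subseteq J_i$ of size $h$ with $J_1'\cap J_2'=\emptyset$. Then $I_s$ vanishes on $\CC^{J_1'}\times\CC^{J_2'}\times\CC^{J_3'}$. The subspaces $U=A\CC^{J_1'}$, $V=B\CC^{J_2'}$ and $W=C\CC^{J_3'}$ have dimension $h$. For unit vectors $u=Ax\in U$, $v=By\in V$ and $w=Cz\in W$, with $x,y,z$ supported on $J_1',J_2',J_3'$, we obtain from~\eqref{eq:sigma} that
\[
|T(u,v,w)|=|(S-I_s)(x,y,z)|\le\frac{2^{3s}}{\sigma}\|S-I_s\|\le\frac{2^{3s+1}\|T\|}{\lambda}\,\|S-I_s\|.
\]
The right-hand side tends to zero. Pass to a subsequence along which $U$, $V$ and $W$ converge in the Grassmannian. Then $T$ vanishes on the product of the three limits.
\end{proof}

The next lemma allows for a perturbation, which we will use to round entries to integers.

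\begin{lemma}\label{lem:mixnull}
Let $T\in\CC^{n\times n\times n}$ be $\eps$-mixing and let $\|T-T'\|^2\le\eps$. Then $\ND(T')\le(2\eps)^{1/3}n$.
\end{lemma}

\begin{proof}
Suppose that $T'$ vanishes on a product $U\times V\times W$ of $r$-dimensional subspaces. Let $X,Y,Z$ be the transposes of the orthogonal projections onto $U,V,W$. They are again orthogonal projections of rank $r$. So the map $\Pi\colon S\mapsto(X,Y,Z)\cdot S$ is an orthogonal projection, and $\Pi T'=0$. Therefore
\[
(r/n)^3-\eps\le\langle T,\Pi T\rangle=\|\Pi(T-T')\|^2\le\eps.\qedhere
\]
\end{proof}

\section{An exponential sum over two prime fields}\label{sec:sum}

In this section $m\ge2$, the primes $p,q\in[m,2m]$ are distinct, and $R$ is the ring $\FF_p\times\FF_q$. A \emph{row} of $R$ is a set $\{a\}\times\FF_q$, and a \emph{column} is a set $\FF_p\times\{a'\}$. A probability measure on $R$ is \emph{spread} if every row and every column has measure at most $1/m$. In particular, all its atoms are at most $1/m$.

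\begin{theorem}\label{thm:sum}
There is an absolute constant $\kappa_0\in(0,1]$ with the following property. Let $\psi$ be an additive character of $R$ that is nontrivial on both factors, and let $\mu_1,\mu_2,\mu_3$ be spread. If $\alpha,\tilde\alpha\sim\mu_1$, $\beta,\tilde\beta\sim\mu_2$ and $\gamma,\tilde\gamma\sim\mu_3$ are independent, then
\[
0\le\EE\,\psi\bigl((\alpha-\tilde\alpha)(\beta-\tilde\beta)(\gamma-\tilde\gamma)\bigr)\le2m^{-\kappa_0}.
\]
\end{theorem}

A spread measure can be supported on about $|R|^{1/2}$ points, which is where the usual bilinear estimate becomes trivial. Estimates beyond this point come from the sum-product method of Bourgain, Katz and Tao~\cite{BKT04}. See Bourgain~\cite{Bou09} for multilinear sums over prime fields, and Bourgain and Chang~\cite{BC06} for moduli with few prime factors. We claim no novelty for the method of this section. Since spread measures allow a short proof, we give it in full. Step~2 below is Bourgain's treatment of a family of dilates, and Step~3 is a covering argument of the type used in~\cite{BKT04,Tao09}.

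We use four standard facts about finite nonempty subsets of an abelian group, all proved in~\cite[Chapters 2 and 6]{TV06}.
\begin{itemize}
\item \emph{Ruzsa triangle inequality.} $|A-A''|\le|A-A'|\,|A'-A''|/|A'|$.
\item \emph{Ruzsa covering lemma.} If $|A+V|\le L|V|$ or $|A-V|\le L|V|$, then $A$ is covered by at most $L$ translates of $V-V$.
\item \emph{Pl\"unnecke--Ruzsa inequality.} If $|V-V|\le L|V|$, then $|kV-\ell V|\le L^{k+\ell}|V|$, where $kV$ denotes the $k$-fold sumset.
\item \emph{Balog--Szemer\'edi--Gowers theorem.} There is an absolute constant $C$ with the following property. Let $|A|=|A'|=N$ and $L\ge2$. Suppose that $a_1-a_2=a_1'-a_2'$ has at least $N^3/L$ solutions with $a_i\in A$ and $a_i'\in A'$. Then there are $A_0\subseteq A$ and $A_0'\subseteq A'$, both of size at least $L^{-C}N$, with $|A_0-A_0'|\le L^CN$.
\end{itemize}

Theorem~\ref{thm:sum} will follow from an expansion property of the polynomial $(\beta-\tilde\beta)\gamma$.

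\begin{lemma}\label{lem:expand}
There is an absolute integer $C_0\geq1$ with the following property. Let $\mu,\nu$ be spread, let $K\ge2$, and let $S\subseteq R$ have size at most $4Km$. If
\[
\Pr[(\beta-\tilde\beta)\gamma\in S]\ge1/K
\]
for independent $\beta,\tilde\beta\sim\mu$ and $\gamma\sim\nu$, then $m\le K^{C_0}$.
\end{lemma}

\begin{proof}
We write $f\lesssim g$ if $f\le K^Cg$ for an absolute constant $C$. Since $K\ge2$, this notation absorbs constant factors. Our goal is $m\lesssim1$, so we may assume $m\ge8K$.

\medskip\noindent\emph{Step 1: passing to a set.}
Let $\Gamma$ be the set of units $\gamma\in R$ for which
\[
\Pr_{\beta,\tilde\beta}[(\beta-\tilde\beta)\gamma\in S]\ge\frac1{2K}.
\]
The non-units form one row and one column, so their $\nu$-measure is at most $2/m\le1/(4K)$. Hence $\nu(\Gamma)\ge1/(4K)$.

Let $B=\{\beta\mid\mu(\beta)\ge1/(32K^2m)\}$. Then $|B|\lesssim m$, and every row and column contains at most $32K^2$ points of $B$. Fix $\gamma\in\Gamma$. For each $\tilde\beta$ there are at most $|S|$ values of $\beta$ with $(\beta-\tilde\beta)\gamma\in S$. So the probability that this event holds and $\beta\notin B$ is at most $|S|/(32K^2m)\le1/(8K)$. The same bound applies to $\tilde\beta\notin B$. Define
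\[
r_\gamma(s)=\bigl|\{(\beta,\tilde\beta)\in B^2\mid(\beta-\tilde\beta)\gamma=s\}\bigr|.
\]
As all atoms of $\mu$ are at most $1/m$, we conclude that
\begin{equation}\label{eq:popular}
\sum_{s\in S}r_\gamma(s)\ge\frac{m^2}{4K}\qquad\text{for all }\gamma\in\Gamma.
\end{equation}
In particular $|B|\gtrsim m$.

\medskip\noindent\emph{Step 2: a set that is stable under many dilations.}
Draw $\gamma,\gamma'$ independently from $\nu$ conditioned on $\Gamma$. By~\eqref{eq:popular} and the Cauchy--Schwarz inequality,
\[
\EE_{\gamma,\gamma'}\sum_{s\in R}r_\gamma(s)r_{\gamma'}(s)\ \ge\ \frac1{|S|}\Bigl(\sum_{s\in S}\EE_\gamma r_\gamma(s)\Bigr)^2\ \gtrsim\ m^3.
\]
The sum $\sum_sr_\gamma(s)r_{\gamma'}(s)$ counts the solutions of $a_1-a_2=a_1'-a_2'$ with $a_i\in\gamma B$ and $a_i'\in\gamma'B$. It is therefore at most $|B|^3\lesssim m^3$. So there are $\gamma_0\in\Gamma$ and $\Gamma_1\subseteq\Gamma$ with $\nu(\Gamma_1)\gtrsim1$ such that $\sum_sr_{\gamma_0}(s)r_\gamma(s)\gtrsim m^3$ for all $\gamma\in\Gamma_1$.

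For sets $A,A'\subseteq R$ of size $\gtrsim m$, write $A\approx A'$ if $|A-A'|\lesssim m$. This relation is symmetric. It is preserved by multiplying both sets by the same unit, and by passing to subsets of size $\gtrsim m$. By the Ruzsa triangle inequality it is transitive, as long as transitivity is used a bounded number of times. In particular $A\approx A'$ implies $A\approx A$.

By the Balog--Szemer\'edi--Gowers theorem, for each $\gamma\in\Gamma_1$ there are $U_\gamma,V_\gamma\subseteq B$ of size $\gtrsim m$ with
\begin{equation}\label{eq:bsg}
\gamma_0U_\gamma\approx\gamma V_\gamma.
\end{equation}
The sets $U_\gamma\times V_\gamma$ have density $\gtrsim1$ in $B\times B$. By Cauchy--Schwarz, two of them, with indices drawn independently from $\nu$ conditioned on $\Gamma_1$, have an expected intersection of density $\gtrsim1$. Hence there are $\gamma_1\in\Gamma_1$ and $\Gamma_2\subseteq\Gamma_1$ with $\nu(\Gamma_2)\gtrsim1$ such that the sets $U=U_{\gamma_1}$ and $V=V_{\gamma_1}$ satisfy
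\[
|U\cap U_\gamma|\gtrsim m\quad\text{and}\quad|V\cap V_\gamma|\gtrsim m\qquad\text{for all }\gamma\in\Gamma_2.
\]
From~\eqref{eq:bsg} for $\gamma_1$ we get $V\approx V$. For $\gamma\in\Gamma_2$ we then have
\[
\gamma V\approx\gamma(V\cap V_\gamma)\approx\gamma_0(U\cap U_\gamma)\approx\gamma_1V,
\]
where the last two relations come from~\eqref{eq:bsg} for $\gamma$ and for $\gamma_1$. Put $\Theta=\gamma_1^{-1}\Gamma_2$. We have shown that $tV\approx V$ for all $t\in\Theta$. Since $\nu$ is spread, the projection $\Theta_1\subseteq\FF_p$ of $\Theta$ has size at least $m\,\nu(\Gamma_2)\gtrsim m$.

\medskip\noindent\emph{Step 3: closure under the ring operations.}
Let $H=V-V$. For $t\in R$, let $\cov(t)$ be the least number of translates of $H$ that cover $tV$. Clearly $\cov(1)=1$, and the covering lemma gives $\cov(t)\lesssim1$ for all $t\in\Theta$. By the Pl\"unnecke--Ruzsa inequality, $|H+H+V|\lesssim m$. So $H+H$ is covered by some number $L\lesssim1$ of translates of $H$.

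We have $(t\pm t')V\subseteq tV\pm t'V$. Also, $tt'V$ is covered by $\cov(t')$ translates of $tH=tV-tV$. As $H=-H$, it follows that
\begin{equation}\label{eq:cov}
\cov(t\pm t')\le L\cov(t)\cov(t')\qquad\text{and}\qquad\cov(tt')\le L\cov(t)^2\cov(t').
\end{equation}

On the other hand, we claim that
\begin{equation}\label{eq:kernel}
\cov\bigl((0,y)\bigr)\gtrsim m\qquad\text{for all }y\in\FF_q\setminus\{0\}.
\end{equation}
Every row and column contains $\lesssim1$ points of $V$. So the elements of $V$ have $\gtrsim m$ distinct first coordinates and $\gtrsim m$ distinct second coordinates. For $t=(0,y)$ we have $v+tv'=(v_1,\,v_2+yv_2')$. Let $v$ range over elements of $V$ with distinct first coordinates, and $v'$ over elements with distinct second coordinates. The resulting sums are distinct, so $|V+tV|\gtrsim m^2$. But $|V+tV|\le\cov(t)\,|V+H|\lesssim\cov(t)\,m$. This proves~\eqref{eq:kernel}.

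\medskip\noindent\emph{Step 4: using that $p\neq q$.}
If $|\Theta_1|\le p^{5/6}$, then $m\lesssim m^{5/6}$ and we are done. So assume $|\Theta_1|>p^{5/6}$. For $u\in\FF_p\setminus\{0\}$, Cauchy--Schwarz and Parseval give $|\sum_{x,x'\in\Theta_1}e(uxx'/p)|\le\sqrt p\,|\Theta_1|$. By Fourier inversion, the number of ways to write a given $k\in\FF_p$ as $x_1x_2+x_3x_4+x_5x_6$ with $x_i\in\Theta_1$ is therefore at least
\[
|\Theta_1|^6/p-\bigl(\sqrt p\,|\Theta_1|\bigr)^3>0.
\]
Lift the $x_i$ to $\Theta$ and apply~\eqref{eq:cov}. This gives, for every $k\in\FF_p$, an element $t_k=(k,y_k)\in R$ with $\cov(t_k)\lesssim1$. By~\eqref{eq:cov} again, each of the $p$ elements
\[
t_{k+1}-t_k-1=(0,\ y_{k+1}-y_k-1),\qquad k\in\FF_p,
\]
has $\cov\lesssim1$. Their second coordinates sum to $-p$, which is nonzero in $\FF_q$. So one of these coordinates is nonzero, and~\eqref{eq:kernel} gives $m\lesssim1$.
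\end{proof}

\begin{proof}[\bfseries\upshape Proof of Theorem~\ref{thm:sum}]
Let $\rho$ be the expectation in the statement, and let $\varphi(t)=|\EE_\alpha\psi(\alpha t)|^2\in[0,1]$. Then
\[
\rho=\EE\,\varphi\bigl((\beta-\tilde\beta)(\gamma-\tilde\gamma)\bigr)\in[0,1].
\]
Assume $\rho>0$ and put $K=2/\rho$. As $t$ ranges over $R$, the maps $\alpha\mapsto\psi(\alpha t)$ range over all characters of $R$. So Parseval's identity gives
\[
\sum_{t\in R}\varphi(t)=pq\sum_{\alpha\in R}\mu_1(\alpha)^2\le4m.
\]
Hence $S=\{t\mid\varphi(t)\ge1/K\}$ has size at most $4Km$. Moreover,
\[
\Pr[(\beta-\tilde\beta)(\gamma-\tilde\gamma)\in S]\ge\rho-1/K=1/K.
\]
Fix a value of $\tilde\gamma$ for which the conditional probability is at least $1/K$. The law of $\gamma-\tilde\gamma$ is then a translate of $\mu_3$, so it is spread. Lemma~\ref{lem:expand} gives $m\le K^{C_0}$. This is the claim, with $\kappa_0=1/C_0$.
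\end{proof}

\section{Twists by distinct primes are nearly orthogonal}\label{sec:twist}

We first record a formula that is also used in the next section. Let $X,Y,Z$ be contractions whose rows and columns are indexed by $[m]^2$. For $\alpha=(a,a')$, $\beta=(b,b')$ and $\gamma=(c,c')$ in $[m]^2$, put
\[
x(\alpha,\beta)=\tfrac1mX_{(a,b),(a',b')},\qquad
y(\beta,\gamma)=\tfrac1mY_{(b,c),(b',c')},\qquad
z(\gamma,\alpha)=\tfrac1mZ_{(c,a),(c',a')}.
\]
For any weights $w,w'$ we have
\begin{equation}\label{eq:expand}
\langle\MM(w),(X,Y,Z)\cdot\MM(w')\rangle=\sum_{\alpha,\beta,\gamma}\overline{w(a,b,c)}\,w'(a',b',c')\;x(\alpha,\beta)\,y(\beta,\gamma)\,z(\gamma,\alpha).
\end{equation}
Every row and column of a contraction has Euclidean norm at most $1$. So the sum of $|x(\alpha,\beta)|^2$ over all terms with a fixed value of $a$ is at most $1/m$. The same holds with any one of $a',b,b'$ fixed, and likewise for $y$ and $z$. In particular, $x$, $y$ and $z$ have Frobenius norm at most $1$. The inequality $|\Tr(FGH)|\le\|F\|_{\mathrm F}\|G\|_{\mathrm F}\|H\|_{\mathrm F}$ then gives
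\begin{equation}\label{eq:LW}
\sum_{\alpha,\beta,\gamma}|x(\alpha,\beta)\,y(\beta,\gamma)\,z(\gamma,\alpha)|\le1.
\end{equation}
To improve on~\eqref{eq:LW} for twisted weights, we rewrite the sum as an expectation over spread measures.

\begin{proof}[\bfseries\upshape Proof of Theorem~\ref{main:orth}]
Regard $[m]^2$ as a subset of $R=\FF_p\times\FF_q$. The product of the two weights in~\eqref{eq:expand} equals $\psi(\alpha\beta\gamma)$, where $\psi(u,u')=e(\mp u/p\pm u'/q)$ with the appropriate signs. This character is nontrivial on both factors. Let $\Lambda$ be the inner product that we have to bound.

Consider the nonnegative function
\[
\alpha\mapsto\frac12\sum_\beta|x(\alpha,\beta)|^2+\frac12\sum_\gamma|z(\gamma,\alpha)|^2
\]
on $[m]^2$. All its row and column sums are at most $1/m$. As long as its total mass is less than $1$, some row and some column of $[m]^2$ have sum less than $1/m$, and we can raise their common entry until one of them is full. So this function is dominated by a spread probability measure $\mu_1$ supported on $[m]^2$. In the same way we obtain $\mu_2$ for the variable $\beta$ from $x$ and $y$, and $\mu_3$ for the variable $\gamma$ from $y$ and $z$.

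On the supports of these measures, define
\[
f(\alpha,\beta)=\frac{x(\alpha,\beta)}{\sqrt{\mu_1(\alpha)\mu_2(\beta)}},\qquad
g(\beta,\gamma)=\frac{y(\beta,\gamma)}{\sqrt{\mu_2(\beta)\mu_3(\gamma)}},\qquad
h(\gamma,\alpha)=\frac{z(\gamma,\alpha)}{\sqrt{\mu_3(\gamma)\mu_1(\alpha)}}.
\]
The functions $x,y,z$ vanish off these supports. Hence
\[
\Lambda=\EE\,f(\alpha,\beta)\,g(\beta,\gamma)\,h(\gamma,\alpha)\,\psi(\alpha\beta\gamma),
\]
where $\alpha\sim\mu_1$, $\beta\sim\mu_2$ and $\gamma\sim\mu_3$ are independent. By construction,
\begin{equation}\label{eq:moments}
\EE_{\alpha,\beta}|f|^2\le1,\qquad\EE_\beta|f(\alpha,\beta)|^2\le2\ \text{ for all }\alpha,\qquad\EE_\alpha|f(\alpha,\beta)|^2\le2\ \text{ for all }\beta,
\end{equation}
and likewise for $g$ and $h$.

We now truncate at height $L=m^{\kappa_0/32}$. Write $f=f_0+f_1$, where $f_0=f\cdot1_{|f|\le L}$, and split $g$ and $h$ in the same way. By~\eqref{eq:moments}, the average of $|f_1|$ over either variable is at most $2/L$. By the Schur test, the kernel $|f_1|$ defines an operator from $L^2(\mu_2)$ to $L^2(\mu_1)$ of norm at most $2/L$. Therefore
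\[
\EE\,|f_1gh|\le\frac2L\,\EE_\gamma\,\|g(\cdot,\gamma)\|_{L^2(\mu_2)}\|h(\gamma,\cdot)\|_{L^2(\mu_1)}\le\frac2L.
\]
The same bound holds for $\EE|f_0g_1h|$ and $\EE|f_0g_0h_1|$. So
\[
|\Lambda|\le 6/L+\bigl|\EE\,f_0\,g_0\,h_0\,\psi(\alpha\beta\gamma)\bigr|.
\]

Each of $f_0,g_0,h_0$ is bounded by $L$ and does not depend on one of the three variables. We remove them by three applications of Cauchy--Schwarz, doubling that variable each time, as in the cube bound of Babai, Nisan and Szegedy~\cite{BNS92}. This gives
\[
\bigl|\EE\,f_0\,g_0\,h_0\,\psi(\alpha\beta\gamma)\bigr|\le L^3\Bigl(\EE\,\psi\bigl((\alpha-\tilde\alpha)(\beta-\tilde\beta)(\gamma-\tilde\gamma)\bigr)\Bigr)^{1/8}\le2L^3m^{-\kappa_0/8},
\]
where the last step is Theorem~\ref{thm:sum}. Thus $|\Lambda|\le8m^{-\kappa_0/32}$. The theorem follows with $\kappa=\kappa_0/33$.
\end{proof}

\section{Explicit mixing tensors}\label{sec:mix}

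The changes of bases that we need consist of a diagonal phase and a shift. Averaging over a small set of phases and shifts is a known way to depolarize a matrix~\cite{AS04}. Here each tensor in the average has a different prime, so we choose the phases to suit the primes. We do this with the standard hyperbolic cosine algorithm (see~\cite{AS16}).

\begin{lemma}\label{lem:balance}
Let $L_1,\dots,L_D$ be finite lists of vectors in $[-3,3]^N$, each list having mean zero. Assume that the entries can be approximated to $b$ bits in time polynomial in $b$, $N$, $D$ and the list sizes. Then one can find $v_i\in L_i$ with
\[
\Bigl\|\frac1D\sum_{i=1}^Dv_i\Bigr\|_\infty\le6\sqrt{\frac{\log(2eN)}{D}}
\]
deterministically, in time polynomial in $N$, $D$ and the list sizes.
\end{lemma}

\begin{proof}
Let $\tau=\sqrt{\log(2eN)/D}$ and $\Phi(s)=\sum_{k=1}^N(e^{\tau s_k}+e^{-\tau s_k})$. For every $s\in\RR^N$, convexity shows that the average of $\Phi(s+v)$ over $v\in L_i$ is at most $\cosh(3\tau)\Phi(s)\le e^{9\tau^2/2}\Phi(s)$. Choose $v_1,v_2,\dots$ in turn so that each step multiplies the value of $\Phi$ at the partial sum by at most $(1+1/D)e^{9\tau^2/2}$. Inverse polynomial precision suffices to find such a choice. Since $\Phi(0)=2N$, the final sum $s$ satisfies
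\[
e^{\tau\|s\|_\infty}\le2eN\,e^{9D\tau^2/2}=e^{11D\tau^2/2}.
\]
Hence $\|s\|_\infty\le6D\tau$.
\end{proof}

Let $m$ be large and let $n=m^2$. We identify the index set $[m]^2$ with the group $G=(\ZZ/m\ZZ)^2$. With the constant $\kappa<1$ from the proof of Theorem~\ref{main:orth}, put
\[
D=\lfloor m^{\kappa/5}\rfloor\qquad\text{and}\qquad\lambda=C_1\sqrt{(\log m)/D},
\]
where $C_1$ is a sufficiently large absolute constant.

\paragraph{Shifts.}
Apply Lemma~\ref{lem:balance} to $D$ copies of the list of vectors $(\operatorname{Re}\chi(s),\operatorname{Im}\chi(s))_{\chi}$. Here $s$ ranges over $G$, and the coordinates are indexed by the nontrivial characters $\chi$ of $G$. We obtain elements $s_i\in G$, for $i\in[D]$, such that
\begin{equation}\label{eq:bias}
\Bigl|\frac1D\sum_{i\in[D]}\chi(s_i)\Bigr|\le\lambda\qquad\text{for all nontrivial }\chi.
\end{equation}
Let $P_i$ be the permutation matrix of the translation by $s_i$.

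\paragraph{Primes.}
Since $D^4\le m^{4/5}$, for large $m$ we can assign distinct primes $p_{k,i}\in[m,2m]$ to the pairs $(k,i)\in[D]^3\times[D]$.

\paragraph{Weights.}
For a prime $p$, a vector $u\in[m]^3$ and $\theta\in\{0,\frac14\}$, define a real weight on the triples $t=(a,b,c)\in[m]^3$ by
\[
w_{p,u,\theta}(t)=\sqrt2\,\cos\Bigl(2\pi\Bigl(\frac{abc}{p}+\frac{u\cdot t}{m}+\theta\Bigr)\Bigr).
\]
For $t'=(a',b',c')$, the average of $w_{p,u,\theta}(t)w_{p,u,\theta}(t')$ over $\theta$ is
\[
\cos\Bigl(2\pi\Bigl(\frac{abc-a'b'c'}{p}+\frac{u\cdot(t-t')}{m}\Bigr)\Bigr).
\]
Averaging this over $u$ gives $1_{t=t'}$. So for each $p$, the vectors
\[
\bigl(w_{p,u,\theta}(t)w_{p,u,\theta}(t')-1_{t=t'}\bigr)_{t,t'}\in[-3,3]^{m^6},
\]
indexed by $(u,\theta)$, form a list of size $2m^3$ with mean zero. For each $k\in[D]^3$, apply Lemma~\ref{lem:balance} to the lists of the $D$ primes $p_{k,i}$. This selects weights $w_{k,i}$ of the form $w_{p_{k,i},u,\theta}$ such that
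\begin{equation}\label{eq:weights}
\Bigl|\frac1D\sum_{i\in[D]}w_{k,i}(t)w_{k,i}(t')-1_{t=t'}\Bigr|\le\lambda\qquad\text{for all }k,t,t'.
\end{equation}

\paragraph{The tensor.}
For $k=(k_1,k_2,k_3)$, let $T_{k,i}=(P_{k_1},P_{k_2},P_{k_3})\cdot\MM(w_{k,i})$, and define
\[
T=\frac1{D^2}\sum_{k\in[D]^3}\sum_{i\in[D]}T_{k,i}.
\]
All the choices above are made in time polynomial in $n$. Once they are made, each entry of $T$ is an explicit sum of at most $D^4$ cosines, up to scaling. So the entries can be computed to any precision in polynomial time.

\begin{proof}[\bfseries\upshape Proof of Theorem~\ref{main:mix}]
Let $X,Y,Z$ be contractions. We have
\begin{equation}\label{eq:double}
\langle T,(X,Y,Z)\cdot T\rangle=\frac1{D^4}\sum_{(k,i),(k',i')}\langle T_{k,i},(X,Y,Z)\cdot T_{k',i'}\rangle.
\end{equation}

First consider the terms with $(k,i)\ne(k',i')$. The phase $e(u\cdot t/m+\theta)$ is the product of a function of $a$, a function of $b$ and a function of $c$, each of modulus one. So it can be absorbed into three diagonal unitary matrices. Writing the cosine as a sum of two exponentials, we get
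\[
T_{k,i}=2^{-1/2}\bigl(g_+\cdot M^+_{p_{k,i}}+g_-\cdot M^-_{p_{k,i}}\bigr),
\]
where $g_+$ and $g_-$ are triples of unitary matrices. Multiplying a contraction by unitary matrices gives a contraction. Since the two primes are distinct, Theorem~\ref{main:orth} bounds each such term by $2m^{-\kappa}$ in absolute value. The total contribution of these terms to~\eqref{eq:double} is at most $2D^4m^{-\kappa}\le2m^{-\kappa/5}$.

The remaining terms of~\eqref{eq:double} contribute
\[
\EE_{k\in[D]^3}\ \EE_{i\in[D]}\ \bigl\langle\MM(w_{k,i}),\ (P_{k_1}^*XP_{k_1},\,P_{k_2}^*YP_{k_2},\,P_{k_3}^*ZP_{k_3})\cdot\MM(w_{k,i})\bigr\rangle.
\]
For fixed $k$, expand the inner product by~\eqref{eq:expand} and average over $i$. By~\eqref{eq:weights} and~\eqref{eq:LW}, replacing the averaged product of the weights by $1_{t=t'}$ changes the result by at most $\lambda$. After this replacement only the diagonal entries of $X,Y,Z$ remain.

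Let $f,g,h\colon G\to\CC$ be the diagonals of $X,Y,Z$. They are bounded by $1$, and their means are $\Tr X/n$, $\Tr Y/n$ and $\Tr Z/n$. Let $\tilde f(v)=\EE_{j\in[D]}f(v+s_j)$, and define $\tilde g$ and $\tilde h$ similarly. Since $k_1,k_2,k_3$ are independent, the displayed average is within $\lambda$ of
\[
\Delta(\tilde f,\tilde g,\tilde h)=\EE_{a,b,c\in[m]}\tilde f(a,b)\,\tilde g(b,c)\,\tilde h(c,a).
\]
Give $G$ the uniform probability measure. By the trace inequality used for~\eqref{eq:LW}, the trilinear form $\Delta$ is bounded by the product of the $L^2$ norms of its arguments. By~\eqref{eq:bias} and Parseval, $\|\tilde f-\EE f\|_{L^2}\le\lambda$, and likewise for $\tilde g$ and $\tilde h$. Replacing the three functions by their means, one at a time, gives
\[
\bigl|\Delta(\tilde f,\tilde g,\tilde h)-\EE f\cdot\EE g\cdot\EE h\bigr|\le3\lambda.
\]

So $T$ is $\eps$-mixing with
\[
\eps=2m^{-\kappa/5}+4\lambda=O\bigl(m^{-\kappa/10}\sqrt{\log m}\bigr).
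\]
For large $m$ this is at most $n^{-\eta}$, where $\eta=\kappa/22$.
\end{proof}

\section{Border subrank versus geometric rank}\label{sec:gap}

It remains to make the entries integral and the geometric rank maximal. We do both by rounding to a tensor that is diagonal modulo $2$.

\begin{lemma}\label{lem:mod2}
Let $T$ be an integer tensor of order $d\geq3$ and format $n\times\dots\times n$ that is congruent modulo $2$ to the diagonal tensor of size $n$. Then $\GR(T)=n$ over $\CC$.
\end{lemma}

\begin{proof}
The variety in the definition of $\GR(T)$ is cut out by $n$ homogeneous polynomials with integer coefficients. In each degree, the ideal that they generate is the column span of an integer matrix. The rank of this matrix over $\CC$ is at least its rank over $\FF_2$. So the Hilbert function of the quotient ring over $\CC$ is at most the Hilbert function of the quotient ring over $\FF_2$, and the same inequality follows for the Krull dimensions.

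Modulo $2$ the $n$ polynomials are nonconstant monomials in disjoint sets of variables, so they define a variety of codimension $n$. Hence $\GR(T)\ge n$. The reverse inequality holds for all tensors of this format.
\end{proof}

\begin{theorem}\label{thm:pair}
Let $\delta=\eta/3$. There is an explicit family $S_n\in(2\ZZ)^{n\times n\times n}$, with entries of absolute value $O(n^3)$, such that $S_n$ and $T_n=S_n+I_n$ both have null dimension $O(n^{1-\delta})$ and border subrank $O(n^{1-\delta})$ over $\CC$. Moreover, $\GR(T_n)=\SR(T_n)=n$.
\end{theorem}

\begin{proof}
For bounded $n$ take $S_n=0$. Otherwise let $N=\lceil\sqrt n\,\rceil^2\le4n$, and let $T$ be the $N^{-\eta}$-mixing tensor of Theorem~\ref{main:mix}. Taking $X,Y,Z$ to be identity matrices shows that $\|T\|^2\le2$. Compute a tensor $S$ with even integer entries, each within $2$ of the corresponding entry of $N^3T$. The entries of $S$ are $O(n^3)$.

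Both $N^{-3}S$ and $N^{-3}(S+I_N)$ are within distance $3N^{-3/2}$ of $T$, and $9N^{-3}\le N^{-\eta}$ for large $N$. Lemma~\ref{lem:mixnull} therefore gives
\[
\ND(S),\ \ND(S+I_N)\ \le\ 2^{1/3}N^{1-\eta/3}.
\]
Let $S_n$ be the subtensor of $S$ on the first $n$ indices in each direction. Then $T_n=S_n+I_n$ is the corresponding subtensor of $S+I_N$. Passing to a subtensor cannot increase the null dimension, so $\ND(S_n)$ and $\ND(T_n)$ are $O(n^{1-\delta})$. The bounds on border subrank follow from Theorem~\ref{thm:null}. Finally, $\GR(T_n)=n$ by Lemma~\ref{lem:mod2}, and then $\SR(T_n)=n$ by~\eqref{eq:chain}.
\end{proof}

This proves Theorem~\ref{main:gap}.

\begin{proof}[\bfseries\upshape Proof of Theorem~\ref{main:add}]
We use the idea of~\cite{DMZ24} of writing the diagonal tensor as a combination of two tensors of small subrank. Take $S_n$ and $T_n$ from Theorem~\ref{thm:pair}. Then
\[
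(S_n\oplus T_n)\bigl((-x,x),(y,y),(z,z)\bigr)=T_n(x,y,z)-S_n(x,y,z)=I_n(x,y,z),
\]
so $\subrank(S_n\oplus T_n)\ge n$.
\end{proof}

\begin{proof}[\bfseries\upshape Proof of Theorem~\ref{main:order}]
Let $\circ$ denote the coordinatewise product, and define
\[
T_n^{(d)}(x_1,\dots,x_d)=T_n(x_1,\ x_2,\ x_3\circ\dots\circ x_d).
\]
This tensor is congruent to the diagonal tensor modulo $2$. By Lemma~\ref{lem:mod2} it has geometric rank $n$, and hence partition rank $n$.

Suppose that the forms $T_n^{(d)}(A_1x_1,\dots,A_dx_d)$ tend to the diagonal tensor of order $d$ and size $s$. Set $x_4,\dots,x_d$ equal to the all-ones vector. We obtain forms
\[
T_n\bigl(A_1x_1,\ A_2x_2,\ \operatorname{diag}(v)A_3x_3\bigr),
\]
for suitable vectors $v$, that tend to $I_s$. Thus $\bsubrank(T_n^{(d)})\le\bsubrank(T_n)=O(n^{1-\delta})$.
\end{proof}

\begin{remark}
No single summand of our construction has small border subrank. Strassen's degeneration of matrix multiplication~\cite{Str87} only deletes and rescales variables, so it applies to every tensor with the same support. In particular, $\bsubrank(M_p^\pm)\ge\frac34m^2$. The border subrank drops when many mutually inequivalent tensors of this kind are added together.
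\end{remark}

\begin{remark}
Theorem~\ref{main:gap} gives no nontrivial bound on asymptotic subrank. If $T$ has norm one, then $T\otimes T$ is fixed by the unitary matrices that swap the two factors in each direction. These have normalized trace $1/n$, so $T\otimes T$ is far from mixing.
\end{remark}

\section{Open problems}\label{sec:open}

\begin{itemize}
\item Find explicit tensors with geometric rank $n$ and border subrank $n^{1/2+o(1)}$. By Theorem~\ref{thm:null}, it suffices to match the generic null dimension up to a factor $n^{o(1)}$.
\item Prove an analogue of Theorem~\ref{main:gap} over the algebraic closure of a fixed finite field. This would need a substitute for orthogonality in Section~\ref{sec:mix}.
\item Determine the best exponent $\kappa$ in Theorem~\ref{main:orth}.
\item Find combinatorial applications. Natural tensors for longer progressions and larger sunflowers have maximal slice rank~\cite{KL26}, so any bound on their subrank needs another method. Null dimension is unlikely to apply to them directly, because they vanish on large products of coordinate subspaces. Is there a version of Theorem~\ref{thm:null} that tolerates a small structured family of such products?
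\end{itemize}

\begin{thebibliography}{BCDR25}

\bibitem[AS04]{AS04}
A.~Ambainis and A.~Smith.
Small pseudo-random families of matrices: derandomizing approximate quantum encryption.
In \emph{APPROX-RANDOM 2004}.

\bibitem[AS16]{AS16}
N.~Alon and J.~H. Spencer.
\emph{The Probabilistic Method}.
Wiley, fourth edition, 2016.

\bibitem[BC06]{BC06}
J.~Bourgain and M.-C. Chang.
Exponential sum estimates over subgroups and almost subgroups of $\ZZ_Q^*$, where $Q$ is composite with few prime factors.
\emph{Geom. Funct. Anal.}, 16, 2006.

\bibitem[BCDR25]{BCDR25}
B.~Biaggi, C.-Y. Chang, J.~Draisma, and F.~Rupniewski.
Border subrank via a generalised Hilbert--Mumford criterion.
\emph{Adv. Math.}, 461, 2025.

\bibitem[BKT04]{BKT04}
J.~Bourgain, N.~Katz, and T.~Tao.
A sum-product estimate in finite fields, and applications.
\emph{Geom. Funct. Anal.}, 14, 2004.

\bibitem[BNS92]{BNS92}
L.~Babai, N.~Nisan, and M.~Szegedy.
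Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs.
\emph{J. Comput. System Sci.}, 45, 1992.

\bibitem[Bou09]{Bou09}
J.~Bourgain.
Multilinear exponential sums in prime fields under optimal entropy condition on the sources.
\emph{Geom. Funct. Anal.}, 18, 2009.

\bibitem[BV13]{BV13}
J.~Bri\"et and T.~Vidick.
Explicit lower and upper bounds on the entangled value of multiplayer XOR games.
\emph{Comm. Math. Phys.}, 321, 2013.

\bibitem[CGZ26]{CGZ26}
C.-Y. Chang, F.~Gesmundo, and J.~Zuiddam.
Border subrank of higher order tensors and algebras.
arXiv:2604.19872, 2026.

\bibitem[CM22]{CM22}
A.~Cohen and G.~Moshkovitz.
Structure vs.\ randomness for bilinear maps.
\emph{Discrete Anal.}, 2022:12.

\bibitem[CY25a]{CY25}
Q.~Chen and K.~Ye.
Bounds for geometric rank in terms of subrank.
Preprint, 2025.

\bibitem[CY25b]{CY25b}
Q.~Chen and K.~Ye.
Isotropy and completeness indices of multilinear maps.
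arXiv:2510.27387, 2025.

\bibitem[Der22]{Der22}
H.~Derksen.
The $G$-stable rank for tensors and the cap set problem.
\emph{Algebra Number Theory}, 16, 2022.

\bibitem[DMZ24]{DMZ24}
H.~Derksen, V.~Makam, and J.~Zuiddam.
Subrank and optimal reduction of scalar multiplications to generic tensors.
\emph{J. Lond. Math. Soc.}, 110, 2024.

\bibitem[FG15]{FG15}
M.~A. Forbes and V.~Guruswami.
Dimension expanders via rank condensers.
In \emph{APPROX/RANDOM 2015}.

\bibitem[KL26]{KL26}
S.~R. Karingula and S.~Lovett.
Limitations of the slice rank method in additive combinatorics.
arXiv:2609.27044, 2026.

\bibitem[KMZ23]{KMZ23}
S.~Kopparty, G.~Moshkovitz, and J.~Zuiddam.
Geometric rank of tensors and subrank of matrix multiplication.
\emph{Discrete Anal.}, 2023:1.

\bibitem[LZ08]{LZ08}
A.~Lubotzky and E.~Zelmanov.
Dimension expanders.
\emph{J. Algebra}, 319, 2008.

\bibitem[Str87]{Str87}
V.~Strassen.
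Relative bilinear complexity and matrix multiplication.
\emph{J. Reine Angew. Math.}, 375/376:406--443, 1987.

\bibitem[Tao09]{Tao09}
T.~Tao.
The sum-product phenomenon in arbitrary rings.
\emph{Contrib. Discrete Math.}, 4, 2009.

\bibitem[Tao16]{Tao16}
T.~Tao.
A symmetric formulation of the Croot--Lev--Pach--Ellenberg--Gijswijt capset bound.
Blog post, 2016.

\bibitem[TV06]{TV06}
T.~Tao and V.~Vu.
\emph{Additive Combinatorics}.
Cambridge University Press, 2006.

\end{thebibliography}

\end{document}
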